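# Minkowski Centers and Square-Root Rounding: A Short Proof of the Relaxation Bound for Two Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Den Hertog, Pauphilet, and Soali express the Minkowski centers of a convex body as solutions of a robust optimization problem. For two ellipsoids containing the origin in their interiors, they show that a second-order cone relaxation approximates the inner worst-case problem within the factor $\big((1-\gamma)/(\sqrt2+\gamma)\big)^2$, where $\gamma<1$ measures how far the origin is from the centers of the ellipsoids. We prove this bound in a few lines, using one explicit feasible point and the Cauchy–Schwarz and triangle inequalities. The proof gives the larger factor $\big((1-\gamma)/(1+\gamma)\big)^2$. It applies to any number of such ellipsoids, provided one change of basis diagonalizes all their quadratic forms. We also include a short derivation of the robust formulation.

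*Key words:* Minkowski center; Robust optimization; Second-order cone relaxation; Rounding

## 1. Introduction

A Minkowski center is a point about which a convex body is as symmetric as possible. Den Hertog et al. (2024) characterize these points through a robust optimization problem whose uncertainty set is the body itself. For an intersection of ellipsoids, checking a robust constraint means maximizing a convex quadratic function. They replace this maximization by a second-order cone relaxation and bound the resulting loss.

Their paper labels no statement as a theorem, and two results can be regarded as the main one. The robust formulation (their Proposition 2) is the central observation and follows from a change of variable. The relaxation bound (their Proposition 10) is the main quantitative result and has by far the longest proof. We prove both, and the simplification we claim concerns the second. All statement and equation numbers attributed to them refer to the version of January 19, 2022.

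### 1.1. Contributions and structure

Our contribution is to show that a point of the relaxation can be rounded one coordinate at a time, so that the decomposition used in earlier proofs is not needed. Section 1.3 reviews those proofs. The remaining sections are as follows.

- In Section 2, we derive the robust formulation and show that its perspective constraints can be deleted. The original proof is already elementary and the geometry is classical, so the gain here is small.
- In Section 3, we prove the relaxation bound under the original assumptions, with $\sqrt2$ replaced by $1$. The proof uses no auxiliary lemma and covers any number of simultaneously diagonalized ellipsoids with the origin in their interiors.
- In Appendix A, we check by standard duality that the two expressions den Hertog et al. give for the value of the relaxation agree, so the bound holds for either one.

### 1.2. Notations

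Vectors and matrices are written in bold, $[n]=\{1,\dots,n\}$, and $\boldsymbol e$ is the all-ones vector. The Euclidean norm is $\|\cdot\|$. For a diagonal matrix $\boldsymbol D$ with non-negative entries, we write $\|\boldsymbol x\|_{\boldsymbol D}:=\|\boldsymbol D^{1/2}\boldsymbol x\|$. Even when $\boldsymbol D$ is singular, this seminorm satisfies the triangle inequality and the Cauchy–Schwarz inequality $\boldsymbol x^\top\boldsymbol D\boldsymbol y\le\|\boldsymbol x\|_{\boldsymbol D}\|\boldsymbol y\|_{\boldsymbol D}$.

### 1.3. Literature review

Belloni and Freund (2007) study the symmetry function of a convex set and its computation. Brandenberg and König (2015, Lemma 3.5) obtain a Minkowski center by rescaling the solution of a containment problem. They show by separation that the center lies in the relative interior of the set (Lemma 3.2). Section 2 follows this containment viewpoint.

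The form of the relaxation bound goes back to Tseng (2003). For the semidefinite relaxation of a quadratic problem over $m$ arbitrary ellipsoids with the origin in their interiors, he obtains the factor $(1-\gamma)^2/(\sqrt m+\gamma)^2$ from the rank-one decomposition of Sturm and Zhang (2003). Hsia et al. (2015) improve the dependence on $m$ by rank reduction, with no change for $m=2$. When the objective and the constraints share one Hessian, Wang and Xia (2015) and Xia et al. (2021, Theorem 8) obtain the factor with $\sqrt2$ for every $m$. Xia et al. use an explicit decomposition into two terms, which den Hertog et al. adapt to diagonal Hessians.

Our proof combines two existing ideas. The first is to form a vector from signed square roots of the diagonal of a relaxed solution. Ye (1999) does so with random signs for homogeneous diagonal constraints. Zhang (2000) and Kim and Kojima (2003) do so to prove that relaxations are exact under sign conditions. The second idea is to give the linear term a favorable sign and then shrink toward the origin. This is the last step of Tseng's proof, and also of the proofs of Xia et al. and den Hertog et al.

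What we add is estimate (5) below, which controls the square-root vector without any sign condition on the centers. To the best of our knowledge, the resulting proof and constant have not appeared before.

## 2. Minkowski centers and the robust formulation

Let $\mathcal C\subseteq\mathbb R^n$ be compact and convex, with at least two points. For $\boldsymbol x\in\mathcal C$, set

$$\operatorname{sym}(\boldsymbol x,\mathcal C):=\max\{\lambda\ge0 \mid \boldsymbol x+\lambda(\boldsymbol x-\boldsymbol y)\in\mathcal C,\ \forall\boldsymbol y\in\mathcal C\}.\tag{1}$$

**Definition 1.** A *Minkowski center* of $\mathcal C$ is a maximizer of $\operatorname{sym}(\cdot,\mathcal C)$ over $\mathcal C$. The maximum value is denoted $\operatorname{sym}(\mathcal C)$.

The following statement contains Proposition 2 of den Hertog et al.

**Proposition 1.** *Suppose $\mathcal C=\{\boldsymbol x\mid\boldsymbol A\boldsymbol x=\boldsymbol b;\ f_i(\boldsymbol x)\le0,\ \forall i\in[m]\}$ with each $f_i$ convex. A pair $(\boldsymbol w^\star,\lambda^\star)$ solves*

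$$\begin{aligned}\max_{\boldsymbol w,\ \lambda\ge0}\ \lambda\quad\text{s.t.}\quad&\boldsymbol A\boldsymbol w=(1+\lambda)\boldsymbol b,\\&(1+\lambda)f_i\big(\boldsymbol w/(1+\lambda)\big)\le0,&&\forall i\in[m],\\&f_i(\boldsymbol w-\lambda\boldsymbol y)\le0,&&\forall\boldsymbol y\in\mathcal C,\ \forall i\in[m],\end{aligned}\tag{2}$$

*if and only if $\lambda^\star=\operatorname{sym}(\mathcal C)$ and $\boldsymbol w^\star/(1+\lambda^\star)$ is a Minkowski center. The second line of constraints is redundant.*

*Proof.* Put $\boldsymbol x=\boldsymbol w/(1+\lambda)$. Since $\boldsymbol A\boldsymbol y=\boldsymbol b$ on $\mathcal C$, the first and third lines together say that $\boldsymbol w-\lambda\mathcal C\subseteq\mathcal C$. By convexity, this inclusion gives $\boldsymbol w\in\mathcal C+\lambda\mathcal C=(1+\lambda)\mathcal C$. So $\boldsymbol x\in\mathcal C$, and the second line follows.

As $\boldsymbol w-\lambda\boldsymbol y=\boldsymbol x+\lambda(\boldsymbol x-\boldsymbol y)$, the pair $(\boldsymbol w,\lambda)$ is feasible exactly when $\boldsymbol x\in\mathcal C$ and $\lambda$ is feasible in (1). Maximizing $\lambda$ gives the result. □

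The substitution is that of den Hertog et al., who note the redundancy for polyhedra and for convex hulls of finitely many points.

## 3. Intersection of ellipsoids

We now take $\mathcal C=\mathcal E_1\cap\dots\cap\mathcal E_m$, where $\mathcal E_k=\{\boldsymbol y\mid\|\boldsymbol A_k(\boldsymbol y-\boldsymbol x_k)\|\le1\}$. The matrices $\boldsymbol A_k$ may be singular, and this section does not need $\mathcal C$ to be bounded. For $m=2$, the following are exactly the hypotheses of Proposition 10 of den Hertog et al.

**Assumption 1.** *For some invertible $\boldsymbol P$, we have $\boldsymbol A_k^\top\boldsymbol A_k=\boldsymbol P^\top\boldsymbol D_k\boldsymbol P$ with $\boldsymbol D_k=\operatorname{diag}(\boldsymbol d_k)$, for all $k\in[m]$.*

**Assumption 2.** *The origin is strictly feasible, that is, $\gamma:=\max_k\|\boldsymbol A_k\boldsymbol x_k\|<1$.*

Necessarily $\boldsymbol d_k\ge\boldsymbol 0$. After replacing every point by its image under $\boldsymbol P$, we have

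$$\mathcal E_k=\{\boldsymbol y\mid\|\boldsymbol y-\boldsymbol x_k\|_{\boldsymbol D_k}\le1\},\qquad\gamma=\max_k\|\boldsymbol x_k\|_{\boldsymbol D_k}.$$

In these coordinates, let $\boldsymbol b_k:=\boldsymbol D_k\boldsymbol x_k$ and $c_k:=\|\boldsymbol x_k\|_{\boldsymbol D_k}^2$.

### 3.1. Second-order cone relaxation

Fix $i\in[m]$, $\boldsymbol w\in\mathbb R^n$, and $\lambda\ge0$, and abbreviate

$$\boldsymbol a:=\lambda^2\boldsymbol d_i,\qquad\boldsymbol g:=-2\lambda\boldsymbol D_i(\boldsymbol w-\boldsymbol x_i).$$

Expanding the square shows that the robust constraint $\boldsymbol w-\lambda\mathcal C\subseteq\mathcal E_i$ is equivalent to $\|\boldsymbol w-\boldsymbol x_i\|_{\boldsymbol D_i}^2+\eta_i^\star(\boldsymbol w,\lambda)\le1$, where

$$\eta_i^\star(\boldsymbol w,\lambda):=\sup_{\boldsymbol y\in\mathcal C}\ \sum_{j\in[n]}a_jy_j^2+\boldsymbol g^\top\boldsymbol y.\tag{3}$$

The relaxation replaces each $y_j^2$, in the objective and in the constraints, by a variable $z_j\ge y_j^2$:

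$$\begin{aligned}\eta_i(\boldsymbol w,\lambda):=\sup_{\boldsymbol y,\boldsymbol z}\ \boldsymbol a^\top\boldsymbol z+\boldsymbol g^\top\boldsymbol y\quad\text{s.t.}\quad&\boldsymbol d_k^\top\boldsymbol z-2\boldsymbol b_k^\top\boldsymbol y+c_k\le1,&&\forall k\in[m],\\&y_j^2\le z_j,&&\forall j\in[n].\end{aligned}\tag{4}$$

Taking $z_j=y_j^2$ shows that $\eta_i^\star\le\eta_i$. For $m=2$, problems (3) and (4) are problems (9) and (11) of den Hertog et al.

### 3.2. Tightness

We now prove the main result. Since $1+\gamma<\sqrt2+\gamma$, the case $m=2$ implies their Proposition 10.

**Proposition 2.** *Under Assumptions 1 and 2, for all $i\in[m]$, $\boldsymbol w\in\mathbb R^n$, and $\lambda\ge0$,*

$$\eta_i^\star(\boldsymbol w,\lambda)\ \ge\ \left(\frac{1-\gamma}{1+\gamma}\right)^2\eta_i(\boldsymbol w,\lambda)\ \ge\ 0.$$

*Proof.* Put $\tau=(1-\gamma)/(1+\gamma)\in(0,1]$. Let $(\boldsymbol y,\boldsymbol z)$ be feasible for (4), and set $s_j=\pm\sqrt{z_j}$, with the sign chosen so that $g_js_j\ge0$. Since $|y_j|\le|s_j|$ for all $j$, we have $\boldsymbol g^\top\boldsymbol s\ge|\boldsymbol g^\top\boldsymbol y|$ and $\|\boldsymbol y\|_{\boldsymbol D_k}\le\|\boldsymbol s\|_{\boldsymbol D_k}$ for all $k$.

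By Cauchy–Schwarz, $\boldsymbol b_k^\top\boldsymbol y\le\|\boldsymbol x_k\|_{\boldsymbol D_k}\|\boldsymbol s\|_{\boldsymbol D_k}$. As $\|\boldsymbol s\|_{\boldsymbol D_k}^2=\boldsymbol d_k^\top\boldsymbol z$, it follows that

$$\big(\|\boldsymbol s\|_{\boldsymbol D_k}-\|\boldsymbol x_k\|_{\boldsymbol D_k}\big)^2\ \le\ \boldsymbol d_k^\top\boldsymbol z-2\boldsymbol b_k^\top\boldsymbol y+c_k\ \le\ 1.\tag{5}$$

Thus $\|\boldsymbol s\|_{\boldsymbol D_k}\le1+\gamma$, and $\|\tau\boldsymbol s-\boldsymbol x_k\|_{\boldsymbol D_k}\le\tau(1+\gamma)+\gamma=1$ for all $k$. Hence $\tau\boldsymbol s\in\mathcal C$, and

$$\eta_i^\star(\boldsymbol w,\lambda)\ \ge\ \tau^2\boldsymbol a^\top\boldsymbol z+\tau\,\boldsymbol g^\top\boldsymbol s\ \ge\ \tau^2\big(\boldsymbol a^\top\boldsymbol z+\boldsymbol g^\top\boldsymbol y\big).$$

Now take the supremum over $(\boldsymbol y,\boldsymbol z)$. It is non-negative because $(\boldsymbol 0,\boldsymbol 0)$ is feasible. □

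**Remark 1.** The proof uses no property of $\boldsymbol a$ or $\boldsymbol g$. The same bound therefore holds between (3) and (4) for arbitrary $\boldsymbol a,\boldsymbol g\in\mathbb R^n$, including indefinite objectives.

**Remark 2.** At $\gamma=0$, Proposition 2 shows that the relaxation is exact, whereas the earlier factor is $1/2$. For $\gamma>0$ we do not claim that our factor $\tau^2$ is optimal, but no factor above $\tau$ is possible. Take $n=1$, $m=2$, $d_1=d_2=1$, $x_1=-x_2=\gamma$, $i=1$, $w=\gamma$, and $\lambda=1$. Then $a=1$, $g=0$, and $\mathcal C=[\gamma-1,1-\gamma]$, so $\eta_1^\star=(1-\gamma)^2$. The constraints of (4) read $y^2\le z\le1-\gamma^2-2\gamma|y|$. So $\eta_1=1-\gamma^2$ and $\eta_1^\star/\eta_1=\tau$.

### 3.3. Discussion: Comparison with the earlier proofs

The proof of den Hertog et al. (their Lemma 7 and Appendix D.2) has five stages:

1. Modify an optimal solution of (4) so that slack occurs only in coordinates with $d_{i,j}>0$.
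2. Write $z_j=y_j^2+t_j^2$, and use the intermediate value theorem to find a point $\boldsymbol y+\beta\boldsymbol t$ with objective value $\eta_i$.
3. Rotate $(\boldsymbol y,\boldsymbol t)$ to obtain two candidate points, and verify that both have value $\eta_i$.
4. Show that one candidate lies in every ellipsoid after each is dilated by $\sqrt2$ about its center.
5. Adjust the sign of that candidate and shrink it toward the origin.

Tseng's route also yields the original constant for $m=2$. It replaces the first three stages by semidefinite lifting and the Sturm–Zhang theorem, and keeps the last two.

Our proof replaces stages 1–4 by the definition of $\boldsymbol s$ and inequality (5). It needs no optimal solution, no decomposition, and no separate treatment of degenerate cases. The constant improves because the $\sqrt2$ came from choosing between two candidates in stage 4. Unlike Tseng's argument, ours relies on Assumption 1, which lets us pass from $|y_j|\le|s_j|$ to $\|\boldsymbol y\|_{\boldsymbol D_k}\le\|\boldsymbol s\|_{\boldsymbol D_k}$.

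## 4. Conclusion

For simultaneously diagonalized ellipsoids with the origin in their interiors, any point of the second-order cone relaxation can be rounded by taking signed square roots and multiplying by $(1-\gamma)/(1+\gamma)$. This proves the bound of den Hertog, Pauphilet, and Soali with a better constant that does not depend on the number of ellipsoids. For two or more ellipsoids, the best factor lies between $(1-\gamma)/(1+\gamma)$ and its square. We have not determined it for $\gamma>0$.

## Appendix A: Dual form of the relaxation

Den Hertog et al. introduce $\eta_i$ as a minimum (their problem (10)) and identify it with (4) by duality. We repeat this standard calculation so that nothing here depends on their lemmas.

**Lemma 1.** *Under Assumptions 1 and 2, with $\boldsymbol h(\boldsymbol v):=\boldsymbol g/2+\sum_kv_k\boldsymbol b_k$,*

$$\begin{aligned}\eta_i(\boldsymbol w,\lambda)=\min_{\boldsymbol u,\boldsymbol\theta\in\mathbb R^n_+,\ \boldsymbol v\in\mathbb R^m_+}\ &\sum_kv_k(1-c_k)+\boldsymbol e^\top\boldsymbol\theta\\\text{s.t.}\quad&\boldsymbol a-\sum_kv_k\boldsymbol d_k+\boldsymbol u\le\boldsymbol 0,\qquad h_j(\boldsymbol v)^2\le u_j\theta_j,\quad\forall j\in[n].\end{aligned}\tag{6}$$

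*Proof.* Slater's theorem states that a convex problem with finite value, whose inequality constraints hold strictly at an interior point of its domain, has the same value as its Lagrangian dual, and that the dual value is attained (Boyd and Vandenberghe 2004, Section 5.2.3).

Consider (4) on the domain $\boldsymbol z\ge\boldsymbol 0$. The point $(\boldsymbol 0,\varepsilon\boldsymbol e)$ is strictly feasible for small $\varepsilon>0$. By (5), every feasible point satisfies $\|\boldsymbol y\|_{\boldsymbol D_i}^2\le\boldsymbol d_i^\top\boldsymbol z\le4$. The value is therefore at most $4\lambda^2+4\lambda\|\boldsymbol w-\boldsymbol x_i\|_{\boldsymbol D_i}$, and the theorem applies.

With multipliers $\boldsymbol v,\boldsymbol u\ge\boldsymbol 0$, the Lagrangian is

$$\sum_kv_k(1-c_k)+\Big(\boldsymbol a-\sum_kv_k\boldsymbol d_k+\boldsymbol u\Big)^{\!\top}\boldsymbol z+\sum_j\big(2h_j(\boldsymbol v)y_j-u_jy_j^2\big).$$

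The supremum of the middle term over $\boldsymbol z\ge\boldsymbol 0$ is $0$ if its coefficient vector is non-positive, and $+\infty$ otherwise. Also, $2h_jy_j-u_jy_j^2\le\theta_j$ holds for all $y_j$ exactly when $\theta_j\ge0$ and $h_j^2\le u_j\theta_j$. Hence the dual is (6). □

For $m=2$, problem (6) is their problem (10), up to a misprint there: the term $+v_2\boldsymbol d_2$ should carry a minus sign, as it does in their derivation and in their problem (12).
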